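# Tolerant Unitary Channel Testing Without a Noise Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many uses of an arbitrary $d$-dimensional quantum channel are needed to decide whether it is $\varepsilon_1$-close to a target unitary or $\varepsilon_2$-far from it in diamond distance. The answer is governed by the ratio $R=\varepsilon_2/\varepsilon_1$. For $R\ge10^4$, a tester with noiseless control operations needs only $O\big((d+d^2\,2^{-R/801})/\varepsilon_2\big)$ queries. For every $R>1$ and $\varepsilon_2\le1/8$, any tester needs $\Omega\big((d+d^2\,2^{-CR}/\log^2d)/\varepsilon_2\big)$ queries, where $C$ is an absolute constant. The lower bound allows adaptivity, unlimited quantum memory and collective measurements, but no access to an inverse or a dilation of the channel. For an $n$-qubit gate and $\varepsilon_2\le1/8$, a ratio $R=o(n)$ therefore requires $4^{n-o(n)}/\varepsilon_2$ queries, whereas a sufficiently large ratio of order $n$ costs no more than testing for a perfect gate.

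---

Fault-tolerance thresholds are stated in the diamond distance [1], for which average fidelity is a poor proxy [2]. Since no gate is perfect, the relevant test of hardware is a tolerant one. It should accept a gate with error at most $\varepsilon_1$ and reject one with error at least $\varepsilon_2$.

Ghosh, Jackson and Datta [3] solved this problem for depolarizing noise, using $\Theta(\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2)$ queries in any dimension. They contrasted this with the exponential cost of other noise models.

For arbitrary noise, the case $\varepsilon_1=0$ is settled. It costs $\Theta(d/\varepsilon_2^2)$ queries with incoherent access [4, 5] and $\Theta(d/\varepsilon_2)$ with coherent access [5, 6]. However, the optimal coherent tester rejects at the first error it sees, so it also rejects depolarizing noise much stronger than $\varepsilon_2/d$. The tolerant testers known to us restrict the noise, for example by assuming that the black box is unitary [7, 9], or else learn the whole channel [10].

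In this Letter we determine the cost of tolerance for arbitrary noise. For $R\ge10^4$ and $\varepsilon_2\le1/8$, it is
$$\frac{d+d^2\,2^{-\Theta(R)}}{\varepsilon_2},$$
up to a factor $\log^2d$ in the second term. Table 1 lists the resulting regimes, and Table 2 places them among known results.

| Ratio $R=\varepsilon_2/\varepsilon_1$ | Query complexity | Theorems |
|---|---|---|
| Fixed, at least $10^4$ | $d^2/\varepsilon_2$, up to $\log^2 d$ | 2, 3 |
| $10^4\le R=o(\log d)$ | $d^{2-o(1)}/\varepsilon_2$ | 2, 3 |
| $x\log d$, for small fixed $x>0$ | $d^{2-\Theta(x)}/\varepsilon_2$ | 2, 3 |
| At least $801\lceil\log_2(100d)\rceil$ | $\Theta(d/\varepsilon_2)$ | 1, 3 |

**Table 1.** Tolerant testing under arbitrary noise, for $\varepsilon_2\le1/8$ and large $d$.

| Task | Assumption | Complexity |
|---|---|---|
| Learning to accuracy $\varepsilon$ | None | $O(d^4/\varepsilon^2)$ [10] |
| Standard testing | None | $\Theta(d/\varepsilon_2)$ [5, 6] |
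| Estimating the distance to accuracy $\varepsilon$ | Unitary box, inverse available | $\Theta(\sqrt d/\varepsilon)$ [8, 9] |
| Tolerant testing | Depolarizing noise | $\Theta(\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2)$ [3] |
| Tolerant testing | None | Table 1 |

**Table 2.** Related tasks in diamond distance.

Our testers combine Zeno interrogation [11], coherent control of a channel by swaps [12], and weak Schur sampling [13]. Our lower bound hides a large singular value from forward queries, an obstruction also found in classical linear algebra [14].

The lower-bound proof identifies the likelihood ratios of a quantum protocol with commuting operators of the Gaudin model. The algebraic identities we use are instances of known structure in that model [15–18], and we prove them in the form needed. We also adapt Agler's decomposition [19] and Kingman's death process [20].

*Preliminaries*: We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_1$ for the trace norm. For a channel $\mathcal N$ on $\mathbb C^d$, with $d\ge2$, let
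$$D(\mathcal N)=\|\mathcal N-\mathrm{id}\|_\diamond=\max_{\|X\|_1\le1}\|(\mathrm{id}\otimes(\mathcal N-\mathrm{id}))(X)\|_1 .$$

*The problem*: The target $U$ is known, so a tester can follow each query with $U^\dagger$. This preserves the diamond distance and reduces the task to the following one.

**Problem 1 (Tolerant testing).** Let $0<\varepsilon_1<\varepsilon_2<1$ and $R=\varepsilon_2/\varepsilon_1$. Given an arbitrary channel $\mathcal N$ as a black box, distinguish $H_0:D(\mathcal N)\le\varepsilon_1$ from $H_1:D(\mathcal N)\ge\varepsilon_2$ with probability at least $2/3$.

*Access Models*: A query is one application of $\mathcal N$. All other operations, including $U^\dagger$, are noiseless. We use three models.

1. A *sequential* tester holds two $d$-dimensional registers and one qubit.
2. A *collective* tester may also store reference systems and measure them jointly.
3. A *general* tester interleaves its queries with arbitrary operations on a memory of any finite size.

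*Results*: Both testers use the filter in Algorithm 1. A weakly noisy channel lets the control qubit rotate from $|0\rangle$ to $|1\rangle$, whatever the input. A strongly noisy channel freezes it on at least one input.

> **Algorithm 1: Zeno filter**
>
> Input: a target register. Set $\ell=\lfloor R/801\rfloor$.
>
> For $j=1,\dots,\ell$:
>
> 1. Set $m=\lceil800\min(j^2,\ell)/\varepsilon_2\rceil$ and $\theta=\pi/(2m)$. Prepare a control qubit in $|0\rangle$.
> 2. Repeat $m$ times:
>    - Prepare a dummy register in $I/d$.
>    - Using one query between two controlled swaps, apply $\mathcal N$ to the target if the control is $1$, and to the dummy if it is $0$.
>    - Discard the dummy and apply $\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}$ to the control.
> 3. Measure the control. If the outcome is $1$, stop.
>
> The input *survives* if all $\ell$ outcomes are $0$.

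Write the survival probability of $\rho$ as $\operatorname{Tr}(F\rho)$. Appendix B shows that, for $\ell\ge1$,
$$H_0\ \Rightarrow\ \|F\|\le2^{-\ell},\qquad H_1\ \Rightarrow\ \|F\|\ge\tfrac12. \tag{1}$$
It also shows that under $H_0$ the filter makes $O(1/\varepsilon_2)$ queries in expectation.

Each tester below stops and returns $H_1$ if it exceeds ten times this expected budget, summed over its trials. Under $H_0$, this happens with probability at most $1/10$.

**Theorem 1 (Sequential tester, Upper Bound).** *If $R\ge801\lceil\log_2(100d)\rceil$, a sequential tester solves Problem 1 with $O(d/\varepsilon_2)$ queries.*

*Proof.* Run the filter on $10d$ independent copies of $I/d$, and return $H_1$ if any survives. Under $H_0$, some copy survives with probability at most $10d\,2^{-\ell}\le1/10$. Under $H_1$, none survives with probability at most $(1-1/(2d))^{10d}\le e^{-5}$. ∎

**Theorem 2 (Collective tester, Upper Bound).** *If $R\ge10^4$, a collective tester solves Problem 1 with $O\big((d+d^2\,2^{-R/801})/\varepsilon_2\big)$ queries.*

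*Proof.* Let $b=\lceil100(1+d\,2^{-\ell})\rceil$. Run the filter on halves of $4db$ maximally entangled states, and keep the reference systems of the survivors. Each has unnormalized state $F^{\mathsf T}/d$. Apply weak Schur sampling to them, and return $H_1$ if the first row of the resulting Young diagram has length at least $b$.

This length is distributed as that of the longest weakly increasing subsequence of a word drawn independently from the spectrum of the state [13]. Here each trial contributes letter $i$ with probability $f_i/d$, where the $f_i$ are the eigenvalues of $F$. Otherwise it contributes no letter.

Under $H_0$, take a union bound over positions and weakly increasing words. Since $\ell\ge12$, the length reaches $b$ with probability at most
$$\binom{4db}{b}\binom{d+b-1}{b}\Big(\frac{2^{-\ell}}d\Big)^b\le\big[4e^2\,2^{-\ell}(1+d/b)\big]^b\le2^{-b}.$$
Under $H_1$, some letter occurs a binomial number of times with mean at least $2b$. It occurs fewer than $b$ times with probability at most $e^{-b/4}$. ∎

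**Theorem 3 (General tester, Lower Bound).** *There is an absolute constant $C$ such that, for $0<\varepsilon_1<\varepsilon_2\le1/8$, every general tester for Problem 1 makes*
$$\Omega\!\left(\frac1{\varepsilon_2}\Big(d+\frac{d^2\,2^{-CR}}{\log^2d}\Big)\right)$$
*queries.*

The term $d/\varepsilon_2$ holds even for $\varepsilon_1=0$ [6; 5, Lemma 3.3]. Appendix C proves the other term in four stages.

1. We build a channel from a chain of $k=\Theta(R)$ random lossy links. Under $H_0$, amplitude decays after a few links. Under $H_1$, one hidden vector crosses the whole chain, which raises the diamond distance by a factor of order $k$.
2. We perturb every link by a small random unitary. This limits how often, in effect, a tester can probe any single direction.
3. The likelihood ratios for one and two hidden vectors are commuting operators $T$ and $T_2$, each of mean one under $H_0$. We show that $T_2\ge T^2/\mathrm{poly}(d)$, apart from a rare event, as long as a weighted count of losses stays small. Hence $T$ is rarely large.
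4. A conservation law shows that the count does stay small.

*Conclusion and Discussion*: The depolarizing assumption of Ref. [3] saves a factor of about $d^2$ in tolerant testing at a large constant ratio, compared with a factor $d$ in standard testing. Without a noise assumption, each further constant added to $R$ halves the excess cost, and this exponential rate is optimal up to a constant in the exponent. The cost of standard testing is reached at $R=\Theta(\log d)$, where $2n+1$ qubits suffice for an $n$-qubit gate.

Several gaps remain. Our constants are large, the two constants in the exponent differ, and the lower bound loses $\log^2d$. We give no new upper bound for $R<10^4$. Finally, our testers need noiseless controlled swaps and a noiseless $U^\dagger$, and it would be useful to know how far this can be relaxed.

---

## Appendix A: Lemmas

### 1. Distance Lemma

**Lemma A.1.** *If $\mathcal N$ is a channel and $\mathcal N-B(\cdot)B^\dagger$ is completely positive, then $D(\mathcal N)\le4\|I-B\|$.*

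*Proof.* Since $\|B\|\le1$, we have $\|B(\cdot)B^\dagger-\mathrm{id}\|_\diamond\le2\|I-B\|$. The completely positive remainder has diamond norm $\|I-B^\dagger B\|\le2\|I-B\|$. ∎

### 2. Orbit Averages

Fix $r\ge2$ and finitely many *sites* $\alpha$. Each site has a real number $a_\alpha$ and an irreducible rational representation $\pi_\alpha$ of $GL_r$, unitary on $U(r)$, with highest weight $\nu_\alpha$. Write $\pi(\Gamma)=\bigotimes_\alpha\pi_\alpha(\Gamma_\alpha)$, acting on a space $\mathcal H$.

The numbers $y,u$ and the eigenvalues of the Hermitian matrix $Y$ lie in the interval on which all $1+a_\alpha y$ are positive. Define the Haar average
$$\tau(Y)=\mathbb E_{W\in U(r)}\,\pi\big((I+a_\alpha WYW^\dagger)_\alpha\big).$$

Let $P=vv^\dagger$ be a Haar-random rank-one projector. The operators $n_\alpha=d\pi_\alpha(P)$ are Hermitian and commute, and $N_\alpha=d\pi_\alpha(I)$ is a scalar. Set
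$$T_P(y,u)=\prod_\alpha\Big(\frac{1+a_\alpha y}{1+a_\alpha u}\Big)^{n_\alpha},\qquad T(y,u)=\mathbb E\,T_P(y,u),\qquad \mathfrak n(u)=\sum_\alpha\frac{a_\alpha n_\alpha}{1+a_\alpha u}.$$
Then $\partial_uT_P=-\mathfrak n\,T_P$. Define $T_2(y,u)$ like $T(y,u)$, but with a Haar-random rank-two projector. Both $T$ and $T_2$ are positive scalar multiples of operators $\tau(Y)$.

On $\mathbb C^r\otimes\mathcal H$, define
$$E_\alpha=\sum_{a,b}|a\rangle\langle b|\otimes d\pi_\alpha(|b\rangle\langle a|),\qquad L(u)=\sum_\alpha\frac{a_\alpha E_\alpha}{1+a_\alpha u},\qquad \Omega(y,u)=\mathbb E[P\otimes T_P(y,u)].$$
The Hermitian operator $E_\alpha$ commutes with $g\otimes\pi_\alpha(g)$ for every $g\in GL_r$. Its eigenvalues are among the numbers $\nu_{\alpha,i}+1-i$.

**Lemma A.2 (Commutation).**

1. *If $\eta a_\alpha\ne1$ for all $\alpha$, then $L(-\eta)$ commutes with the orbit average of $(\eta I+Y)\otimes\pi((I+a_\alpha Y)_\alpha)$.*
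2. *The operators $\tau(Y)$ generate a commutative algebra $\mathfrak A$.*

*Proof.* (1) Write $\tau=\tau(Y)$, and let $\hat\tau$ be the orbit average of $Y\otimes\pi((I+a_\alpha Y)_\alpha)$. Each $E_\alpha$ commutes with $\tau+a_\alpha\hat\tau$. By unitary invariance, $\sum_\alpha E_\alpha$ commutes with $\tau$. Hence
$$\sum_\alpha a_\alpha[E_\alpha,\hat\tau]=0,\qquad [E_\alpha,\eta\tau+\hat\tau]=(1-\eta a_\alpha)[E_\alpha,\hat\tau],$$
which proves the claim.

(2) Each $\pi_\alpha$ is a power of the determinant times a subrepresentation of a tensor power, and determinants are constant on orbits. It therefore suffices to treat the orbit averages of $\bigotimes_{i=1}^q(I+x_iY)$. By Schur–Weyl duality, these lie in the image of $\mathbb C[S_q]$.

For distinct positive $x_i$, part (1) shows that they commute with
$$\sum_{j\ne i}\frac{x_j}{x_i-x_j}\,\mathrm{SWAP}_{ij}.$$
When $x_1\gg\dots\gg x_q$, these operators tend to minus the Jucys–Murphy elements, whose joint spectrum is simple on every irreducible $S_q$-module [21]. So for an open set of $x$, a linear combination of them has simple spectrum on each module, and the averages commute. Their commutator is polynomial in $x$, so it vanishes identically. ∎

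**Lemma A.3 (Bilinear identity).**
$$T_2=T^2+\frac{(y-u)^2}{r-1}\big(T\,\partial_y\partial_uT-\partial_yT\,\partial_uT\big).$$

*Proof.* Replacing $a_\alpha$ by $a_\alpha/(1+a_\alpha u)$ and $y$ by $y-u$ reduces to $u=0$. Write $T(y)=T(y,0)$, and take distinct nonzero $y,y'$.

For rank-one idempotents $P,P'$, not necessarily Hermitian, put $X_a=(I+ayP)(I+ay'P')$ and $q=\operatorname{Tr}PP'$. Let $Z$ be the average of $\pi((X_{a_\alpha})_\alpha)$ under simultaneous unitary conjugation of $P$ and $P'$.

The operator $Z$ is polynomial in the entries of $P,P'$, so it is invariant under conjugation by all of $GL_r$. Every pair with $q\ne0,1$ is conjugate to $e_1(e_1+qe_2)^{\mathsf T}$, $e_2(e_1+e_2)^{\mathsf T}$. Thus $Z$ is a polynomial $Z(q)$.

Consider the tangent vector
$$\delta P=-\frac{(I-P)P'P}{yq},\qquad \delta P'=\frac{P'P(I-P')}{y'q}.$$
Using $PP'P=qP$ and $P'PP'=qP'$, we find
$$\delta X_a=a(PX_a-X_aP'),\qquad \delta q=(1-q)\frac{y-y'}{yy'}.$$

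Now take independent Haar projectors $P,P'$, and let $T^{\mathfrak n}=\mathbb E[\mathfrak nT_P]=-\partial_uT$. Averaging the variation of $Z$ gives
$$\frac{y-y'}{yy'}\,\mathbb E[(1-q)Z'(q)]=T^{\mathfrak n}(y)T(y')-T(y)T^{\mathfrak n}(y').$$
The density of $q$ is $(r-1)(1-q)^{r-2}$, so integration by parts yields
$$\mathbb E[(1-q)Z'(q)]=(r-1)\big(T(y)T(y')-Z(0)\big).$$
Let $y'\to y$. Then $Z(0)\to T_2$, and the claim follows. ∎

**Lemma A.4 (Transport identity).** *The operator $\Omega(y,u)$ commutes with $L(u)$, and*
$$T+(y-u)\,\Omega L=r\,\Omega+(y-u)\,\mathbb E[P\otimes\mathfrak nT_P]. \tag{A1}$$
*Let $\Psi'(u)=L(u)\Psi(u)$ with $\Psi(0)=I$, and let $\kappa(u)=\operatorname{Tr}_{\mathbb C^r}\Psi(u)$. For $0<u_*\le y$,*
$$y\,T(y,0)=\int_0^{u_*}(1-u/y)^{r-1}\,T(y,u)\,\kappa(u)\,du+\mathcal R(y), \tag{A2}$$
*where*
$$\mathcal R(y)=y\,(1-u_*/y)^r\,\mathbb E\big[T_P(y,u_*)\langle v|\Psi(u_*)|v\rangle\big].$$
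*Both $\kappa(u)$ and $\mathcal R(y)$ belong to $\mathfrak A$.*

*Proof.* Write $P=gg^\dagger/\|g\|^2$ with $g$ a standard complex Gaussian vector. The holomorphic derivative $\delta=(\Xi g)\cdot\partial_g$ acts by $\delta P=(I-P)\Xi P$. Gaussian integration by parts gives
$$\mathbb E\,\delta T_P=\mathbb E\big[(r\operatorname{Tr}\Xi P-\operatorname{Tr}\Xi)\,T_P\big].$$
Direct differentiation gives
$$\delta T_P=(y-u)\,T_P\sum_\alpha\frac{a_\alpha}{1+a_\alpha u}\,d\pi_\alpha\big((I-P)\Xi P\big).$$
Taking $\Xi=|b\rangle\langle a|$ proves entry $(a,b)$ of (A1). All other terms of (A1) are Hermitian, so $\Omega L$ is Hermitian too, and $\Omega$ commutes with $L$.

Equation (A1) implies
$$\partial_u[(y-u)^r\Omega\Psi]=-(y-u)^{r-1}T\Psi .$$
Integrating and taking the partial trace gives (A2).

For the last claim, set $u_*=y$, so that $\mathcal R=0$, and expand (A2) in powers of $y$. Since $T(0,0)=I$, each Taylor coefficient of $\kappa$ is expressed through earlier ones and those of $T$. Hence $\kappa(u)\in\mathfrak A$ by analyticity. Then $\mathcal R(y)\in\mathfrak A$ by (A2). ∎

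## Appendix B: Upper Bounds

Let $\mathcal B_m$ be the completely positive map on the target given by one round of Algorithm 1 with length $m$ and outcome $0$.

**Lemma B.1.** *For every state $\rho$, $\operatorname{Tr}\mathcal B_m(\rho)\le mD(\mathcal N)/2$. If $D(\mathcal N)\ge\varepsilon_2$, there is a unit vector $x$ such that, for every $m\ge800/\varepsilon_2$,*
$$\|\mathcal B_m(xx^\dagger)-xx^\dagger\|_1\le\frac{132}{m\varepsilon_2}.$$

*Proof.* If $\mathcal N=\mathrm{id}$, the control ends in $|1\rangle$. Replacing the queries one at a time proves the first claim.

Let $K_i$ be Kraus operators of $\mathcal N$, and put $B=\sum_i\overline{\operatorname{Tr}K_i}\,K_i/d$. In blocks indexed by the control, one controlled query acts as
$$\begin{pmatrix}\rho_{00}&\rho_{01}\\ \rho_{10}&\rho_{11}\end{pmatrix}\mapsto\begin{pmatrix}\rho_{00}&\rho_{01}B^\dagger\\ B\rho_{10}&\mathcal N(\rho_{11})\end{pmatrix}.$$
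Since $\sum_i|\operatorname{Tr}K_i|^2\le d^2$, the map $\mathcal N-B(\cdot)B^\dagger$ is completely positive. By Lemma A.1, $g=\|I-B\|$ lies in $[\varepsilon_2/4,2]$.

Let $x$ be a top left singular vector of $I-B$. Choose $w$ with $(I-B)w=\theta x$ and $\|w\|=\theta/g\le1/10$. We show that $\phi=|0\rangle x+|1\rangle w$ is nearly stationary.

The query maps $\phi\phi^\dagger$ to $\phi'\phi'^\dagger$, where $\phi'=|0\rangle x+|1\rangle(w-\theta x)$, plus a positive term. That term has trace $\|w\|^2-\|Bw\|^2\le2\theta^2/g$. After the rotation, $\phi'$ differs from $\phi$ by
$$|0\rangle\big[(\cos\theta-1+\theta\sin\theta)x-\sin\theta\,w\big]+|1\rangle\big[(\sin\theta-\theta\cos\theta)x+(\cos\theta-1)w\big].$$
This vector has norm at most $\theta^2+\theta^2/g\le3\theta^2/g$. One step therefore moves $\phi\phi^\dagger$ by at most $9\theta^2/g$ in trace norm.

The operator $\phi\phi^\dagger$ is within $3\theta/g$ of $|0\rangle\langle0|\otimes xx^\dagger$. Hence $m$ steps move the latter by at most
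$$\frac{6\theta+9m\theta^2}{g}\le\frac{132}{m\varepsilon_2}.$$
Projecting the control onto $|0\rangle$ does not increase this distance. ∎

**Theorem B.2.** *For $\ell\ge1$, Algorithm 1 satisfies Eq. (1). Under $H_0$ it makes $O(1/\varepsilon_2)$ queries in expectation.*

*Proof.* The round lengths satisfy $m_j\le801\min(j^2,\ell)/\varepsilon_2\le1/\varepsilon_1$. Under $H_0$, each round is passed with conditional probability at most $1/2$. Thus $\|F\|\le2^{-\ell}$, and the expected cost is at most
$$\sum_j2^{1-j}\,\frac{801j^2}{\varepsilon_2}=O(1/\varepsilon_2).$$
Under $H_1$, the errors in Lemma B.1 add, because each $\mathcal B_m$ contracts the trace norm. The input $x$ survives with probability at least
$$1-\frac{132}{800}\Big(\frac{\pi^2}6+1\Big)>\frac12. \qquad ∎$$

## Appendix C: Lower Bounds

Set $k=\lceil144R\rceil$ and $r=\lfloor(d-1)/(k+1)\rfloor$. We assume $r\ge2^{C_0k}$, for an absolute constant $C_0$ chosen last. Otherwise $d\le2^{O(R)}$, and Theorem 3 follows from the known bound $\Omega(d/\varepsilon_2)$. In particular, $r/\ln r$ exceeds every quantity of size $2^{O(k)}$ that appears below.

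### 1. The Hard Channels

A *link* is an isometry $V_j=\binom{K_j}{J_j}:\mathbb C^r\to\mathbb C^{2r}$, for $j=1,\dots,k$. A *call* to it acts on a mode $\mathbb C|\mathrm{vac}\rangle\oplus\mathbb C^r$ by
$$|\mathrm{vac}\rangle\mapsto|\mathrm{vac}\rangle|\varnothing\rangle,\qquad x\mapsto K_jx\otimes|\varnothing\rangle+|\mathrm{vac}\rangle\otimes J_jx.$$
The second factor is a fresh environment, which is discarded.

Split $\mathbb C^d$ into blocks $0,\dots,k$ of dimension $r$ and a nonzero remainder. Add a vacuum state to this register, and attach an empty mode. For $j=0,\dots,k$, call link $j$ if $j\ge1$, and then apply a beam splitter between block $j$ and the mode. Its angle $\vartheta$ satisfies $\sin^2\vartheta=1/k$. If the register is empty at the end, output $I/d$.

These $k$ calls implement
$$\mathcal E_V(\rho)=B\rho B^\dagger+\operatorname{Tr}[(I-B^\dagger B)\rho]\,I/d.$$
Here $B$ is the identity on the remainder and is block lower triangular elsewhere, with
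$$B_{jj}=\cos\vartheta\,I,\qquad B_{ji}=-\sin^2\vartheta\,\cos^{j-i-1}\!\vartheta\;K_j\cdots K_{i+1}\quad(j>i).$$
Applying $\mathcal E_V$ to $xe^\dagger$, with $e$ in the remainder, and using Lemma A.1, we get
$$\|I-B\|\le D(\mathcal E_V)\le4\|I-B\|. \tag{C1}$$

Take sites $0,\dots,k$ and $1',\dots,k'$, with $a_j=2^j-1$ and $a_{j'}=-1$. Note that $a_{j-1}=(a_j+a_{j'})/2$. For positive definite matrices $\Gamma_\alpha$ and independent Haar unitaries $W_\alpha$, put $g_\alpha=W_\alpha\Gamma_\alpha^{1/2}$ and
$$V_j(\Gamma)=\frac1{\sqrt2}\begin{pmatrix}g_j\,g_{j-1}^{-1}\\ g_{j'}\,g_{j-1}^{-1}\end{pmatrix}.$$
These matrices are contractions if
$$(\Gamma_j+\Gamma_{j'})/2\le\Gamma_{j-1}\quad\text{for all }j, \tag{C2}$$
and isometries if equality holds.

The *null ensemble* has $\Gamma_\alpha=I$. The *planted ensemble* has $\Gamma_\alpha=I+a_\alpha P/2$, with $P=vv^\dagger$ Haar random. In both, the links actually used are $G_jV_j(\Gamma)$. The $G_j$ are independent Brownian motions on $U(2r)$ at time $t=c_0/(k^4r)$. Their generator is $\frac12\sum_XX^2$, summed over a Hilbert–Schmidt orthonormal basis of $\mathfrak u(2r)$.

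**Lemma C.1.** *For a small absolute constant $c_0$, the following holds with probability at least $1-ke^{-r}$. In the null ensemble, $D(\mathcal E_V)\le18/k$. In the planted ensemble, $D(\mathcal E_V)\ge1/8$.*

*Proof.* Every matrix element of $e^{rt}G_j-I$ between unit vectors is a martingale with quadratic variation at most $te^{2rt}$. A net argument gives $\|G_j-I\|\le k^{-2}$, except with probability $e^{-r}$. On this event, the $G_j$ change $B$ by at most $1/k$ in norm. It remains to estimate $B$ without them.

In the null ensemble $\|K_j\|=2^{-1/2}$, so
$$\|I-B\|\le\frac1k\Big(1+\sum_{i\ge1}2^{-i/2}\Big)\le\frac{3.5}k.$$

In the planted ensemble, $K_j\cdots K_{i+1}$ maps $W_iv$ to $W_jv$ times
$$\sqrt{(1+2^{-j})/(1+2^{-i})}\ge2^{-1/2}.$$
Also $\cos^k\vartheta\ge1/2$. The unit vector $x=(k+1)^{-1/2}(W_jv)_j$ therefore has $\langle x|I-B|x\rangle\ge1/(4\sqrt2)$. Now apply (C1). ∎

### 2. Smoothing a Protocol

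A *polynomial* below is a vector-valued holomorphic polynomial in the entries of $V=(V_1,\dots,V_k)$. Its maximum norm over contractions is attained on isometries, by the maximum principle applied to the singular values.

**Lemma C.2.** *Consider a protocol that makes $N\ge2$ calls in a fixed order. There are polynomials $\psi=(\psi_0,\psi_1)$ and $\varphi=(\varphi_1,\dots,\varphi_k)$ of degree at most $N$ with the following properties.*

*(a) For isometries $V$, $\|\psi_1(V)\|^2$ is the probability, averaged over $G$, that the protocol returns $H_1$ on the links $G_jV_j$.*

*(b) Each $\varphi_j$ has a tensor factor $\mathbb C^r$, and for all matrices $V,V'$,*
$$\langle\psi(V),\psi(V')\rangle=1+\sum_j\big\langle\varphi_j(V),(V_j^\dagger V_j'-I)\varphi_j(V')\big\rangle. \tag{C3}$$

*(c) On contractions, $\|\psi\|^2\le1$ and $\|\varphi\|^2\le4N$. Suppose one contraction is multiplied on the right by $I+(z-1)xx^\dagger$, with $\|x\|=1$ and $z\ge1$. Then both squared norms are at most $8(N+1)^3\exp[(1+2\ln z)^2/(2t)]$.*

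*Proof.* Purify the protocol. Its final state, including the environments, is a polynomial of degree at most $N$. It satisfies (C3) by telescoping, with $\varphi_j$ the direct sum of the occupied-mode components just before the calls to link $j$. We now average over $G$.

*Averaging.* We display the formulas for one link; the generators of different links add. Consider kernels $\langle p(V),p(V')\rangle$, and let
$$\mathcal C_{ll'}=\sum_a\bar\partial_{al}\,\partial'_{al'},\qquad \mathcal F=V^\dagger V'-I .$$
Multiplying $V$ and $V'$ by the same Brownian motion has generator
$$\Delta=\sum_{l,l'}(V^\dagger V')_{ll'}\,\mathcal C_{ll'}-\tfrac12\big(\overline{\mathrm{Cas}}+\mathrm{Cas}'\big),$$
where $\mathrm{Cas}$ is the quadratic Casimir operator of left multiplication. Define
$$\mathcal D=\Delta-\sum_{l,l'}\mathcal F_{ll'}\mathcal C_{ll'}=\sum_l\mathcal C_{ll}-\tfrac12\big(\overline{\mathrm{Cas}}+\mathrm{Cas}'\big).$$

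On coefficient matrices, $\mathcal D$ has the form $X\mapsto\sum_iD_iXD_i^\dagger+D_0X+XD_0^\dagger$. Thus $e^{t\mathcal D}$ preserves positive semidefinite kernels and does not raise degrees. When $V=V'$ is an isometry, $\mathcal D$ agrees with $\Delta$. Evolving and factorizing the kernels of the two outcomes gives $\psi_0,\psi_1$ and proves (a).

For (b), note that $\mathcal D1=0$ and that $\Delta$ commutes with multiplication by $\mathcal F$. For a matrix kernel $\mathcal G$, the product rule gives
$$\mathcal D\sum_{l,l'}\mathcal F_{ll'}\mathcal G_{ll'}=\sum_{l,l'}\mathcal F_{ll'}\big[(\mathcal D-2r-\bar{\mathcal J}-\mathcal J')\mathcal G\big]_{ll'},$$
where $(\mathcal J\varphi)_l=\sum_{a,i}V_{ai}\partial_{al}\varphi_i$. The generator in brackets has the same positivity-preserving form. Evolving the kernels of the $\varphi_j$ with it proves (b).

*Column degrees.* Fix a link $j$ and a unit vector $x$. Let $\psi^{(i)}$ be the part of $\psi$ of degree $i$ in the column $V_jx$, and let $f_i=\|\psi^{(i)}\|^2$ on isometries. The Casimir operator preserves this degree, so
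$$(\partial_t-\Delta)f_i=b_{i+1}-b_i,\qquad b_i=\sum_a\Big\|\frac{\partial\psi^{(i)}}{\partial(V_jx)_a}\Big\|^2\ge i^2f_i .$$
The inequality follows from Euler's identity and Cauchy–Schwarz.

For $l\ge1$, put $w_i=0$ if $i<l$, and otherwise
$$w_i=\prod_{l<i'\le i}\Big(1-\frac{l^2}{2i'^2}\Big)^{-1}.$$
Then $w_i\le e^l$ and $i^2(w_i-w_{i-1})\ge l^2w_i/2$. Hence $f=\sum_iw_if_i$ satisfies $(\partial_t-\Delta)f\le-l^2f/2$. Initially $\sum_if_i=1$, by averaging over the phase of the column. Since $e^{t\Delta}$ is a Markov semigroup, $f_l\le e^{l-tl^2/2}$.

Summing over $l$ shows that, at the stretched points in (c),
$$\|\psi\|^2\le\beta:=(N+1)^2\exp[(1+2\ln z)^2/(2t)].$$

*The bound on $\varphi$.* Set $V'=V$ in (C3). On contractions, this gives $\|\psi\|^2\le1$. At stretched isometries, it gives $(z^2-1)\|x^\dagger\varphi_j\|^2\le\beta$. The latter bound extends to stretched contractions by the maximum principle.

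Now scale all the isometries by a number $\omega$ with $|\omega|^2=1-1/N$. Equation (C3) gives $\|\varphi\|^2\le N(1+\beta)$, or $\|\varphi\|^2\le N$ if $z=1$. Since $\varphi$ has degree at most $N$ in $\omega$, returning to $|\omega|=1$ costs a factor at most $(1-1/N)^{-N}\le4$. ∎

### 3. The Likelihood Ratio

Regard a polynomial $p$ as the function $W\mapsto p(V(I))$ in $L^2(U(r)^{2k+1})$, with values in its target space. Let $\pi$ act by right translation, extended holomorphically. Then
$$\langle p|\pi(\Gamma)|p\rangle=\mathbb E_W\|p(V(\Gamma))\|^2. \tag{C4}$$

Decompose this representation into irreducible *sectors* $\bigotimes_\alpha\pi_\alpha$. For polynomials of degree at most $N$, only sectors with $\sum_\alpha|N_\alpha|\le2N$ occur, and we keep only these. Appendix A applies in each sector.

From now on, $T$, $T_2$, $T_P$ and $\Omega$ without arguments are evaluated at $(y,u)=(1/2,0)$. By (C4),
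$$\Pr_{\rm null}[H_1]=\|\psi_1\|^2,\qquad \Pr_{\rm planted}[H_1]=\langle\psi_1|T|\psi_1\rangle. \tag{C5}$$

For a condition $\mathcal S$ on the sector and on the joint eigenvalues of $\mathfrak A$, define
$$\mathsf m_p(\mathcal S)=\langle p|T\,\mathbf 1_{\mathcal S}|p\rangle .$$
The weighted count $M=\sum_\alpha a_\alpha N_\alpha$ is constant on each sector. Call a sector *short* if all $|\nu_{\alpha,i}|\le C_1k^8r$.

**Lemma C.3.** *Let $N\le r^2$, and let $C_1$ be a large absolute constant. Then $\mathsf m_p(\text{not short})\le e^{-r}$ for $p=\psi$ and for $p=\varphi$.*

*Proof.* Take $\Gamma_\alpha=I+(z^{\pm2}-1)P$ at one site and $\Gamma=I$ at the others, with $z^2=2^{3k^2}$. At most one link fails to be a contraction, and that link has the form in Lemma C.2(c). Hence
$$\langle p|z^{\pm2n_\alpha}|p\rangle\le e^{O(k^8r)}.$$

Suppose $\max_{\alpha,i}|\nu_{\alpha,i}|=l$ is attained by $\nu_{\alpha,1}$. By Schur's lemma and Weyl's dimension formula,
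$$\mathbb E_P\,\mathbf 1[n_\alpha=l]=\prod_{i=2}^r\frac{i-1}{\nu_{\alpha,1}-\nu_{\alpha,i}+i-1}\ge2^{-2l-r}.$$
The case $\nu_{\alpha,r}=-l$ is symmetric.

On these sectors $\|T\|\le2^{2k^2l}$. Their total contribution to $\mathsf m_p$ is therefore at most $2^{(2-k^2)l}e^{O(k^8r)}$. Sum over $l>C_1k^8r$. ∎

*Elementary bounds.* A *tilt* is an operator $\mathbb E_P\prod_\alpha w_\alpha^{n_\alpha}$ with all $w_\alpha\in[1/8,2^{k+1}]$, or a sum of such operators. The identity is a tilt. Write $\|\xi\|_X^2=\langle\xi|X|\xi\rangle$.

There is $A=2^{O(k)}$, with $A\ge2^k$, for which the following hold on short sectors whenever $|u|,|u'|\le2^{-k-1}$ and $y\in[1/4,3/4]$.

- **(E1)** In every tilt norm, $\|L(u)\|\le Ar$ and $\|L(u)-L(u')\|\le Ar|u-u'|$.
- **(E2)** The operators $\mathfrak n$, $\partial_u\mathfrak n$ and $\partial_y\ln T_P$ have norm at most $Ar$, or $2Ar$ for a rank-two projector. Where $\max_\alpha|n_\alpha|\le\delta r$, both $|\mathfrak n|$ and $|\ln T_P|$ are at most $A\delta r$.
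- **(E3)** We have $T(y,u)\ge e^{-AN/r}$ and $\prod_\alpha(1+a_\alpha u)^{N_\alpha}\ge e^{uM-Au^2N}$.

For (E1), note that $\|E_\alpha\|\le(C_1k^8+1)r$. Conjugating $E_\alpha$ by $w^{n_\alpha/2}$ is the same as conjugating its factor $\mathbb C^r$ by $w^{-P/2}$, which changes the norm by a factor $2^{O(k)}$.

Statement (E2) follows from $\|n_\alpha\|\le C_1k^8r$. The first part of (E3) is Jensen's inequality with $\mathbb E\,n_\alpha=N_\alpha/r$, and the second is Taylor's theorem.

We now fix the remaining parameters:
$$\eta=(100A)^{-2},\qquad c=\frac{\eta}{16000A^2},\qquad \delta=\frac c{4A},\qquad \mu=2^{-k-4}\delta r,$$
$$\Lambda=r^{100A},\qquad h=100\ln\Lambda,\qquad N=\Big\lfloor\frac{\mu^2}{4Ah}\Big\rfloor=\frac{r^2}{2^{O(k)}\ln r}.$$

### 4. Bounding the Likelihood Ratio

The next lemma says that a large eigenvalue of $L$ forces an exponentially large likelihood ratio for a stronger planted vector.

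**Lemma C.4.** *Let $\Theta=I+T(\frac34,0)+T(\frac34,\eta)$ and $\Pi=\mathbf 1[L(-\eta)>1.7r]$. On short sectors, $\Pi\le e^{-cr}\Theta$.*

*Proof.* Write $\tilde T$ and $\tilde\Omega$ for the values at $(\frac34,\eta)$. Where $\mathfrak n(\eta)>r/10$, (E2) gives
$$T_P(\tfrac34,\eta)\le e^{-\eta r/20}\,T_P(\tfrac34,0).$$
Equation (A1) therefore implies
$$\tilde T+\tilde\Omega L(\eta)\le1.5r\,\tilde\Omega+Ar\,e^{-\eta r/20}\,\Theta .$$

Let $\xi_s=e^{sL(\eta)}\xi$ and $f(s)=\|\xi_s\|^2_{\tilde\Omega}$. For $s\le s_1=\eta/(40A)$, (E1) gives
$$\|\xi_s\|_{\tilde T}^2+f'(s)/2\le1.5r\,f(s)+Ar\|\xi\|_\Theta^2 .$$
Multiply by $e^{-3rs}$, integrate, and use (E3):
$$e^{-AN/r}\int_0^{s_1}e^{-3rs}\|\xi_s\|^2\,ds\le A\|\xi\|_\Theta^2 .$$

For $\Pi_1=\mathbf 1[L(\eta)>1.6r]$, we have $\|\xi_s\|^2\ge e^{3.2rs}\|\Pi_1\xi\|^2$. Since $AN/r\le rs_1/20$, it follows that $Ar\,\Pi_1\le e^{-rs_1/10}\Theta$. By (E1),
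$$L(-\eta)\le1.65r+e^{-rs_1/10}\,\Theta .$$

Now let $\zeta_s=e^{sL(-\eta)}\xi$. For $s\le s_2=s_1/(20A)$,
$$\tfrac d{ds}\|\zeta_s\|^2\le3.3r\|\zeta_s\|^2+2\|\xi\|_\Theta^2 .$$
Hence
$$e^{3.4rs_2}\|\Pi\xi\|^2\le\|\zeta_{s_2}\|^2\le2e^{3.3rs_2}\|\xi\|_\Theta^2 .$$
The claim follows because $c=s_2/20$. ∎

**Lemma C.5.** *Let $p$ have degree at most $N$ and norm at most $1$ on contractions. Then*
$$\mathsf m_p\big(\text{short},\ |M|\le2\mu,\ T>\Lambda^8\big)\le r^{-10}.$$

*Proof.* Let $p_0$ be the projection of $p$ onto the short sectors with $|M|\le2\mu$. By (C4), $\langle p_0|\pi(\Gamma)|p_0\rangle\le1$ whenever (C2) holds. In particular,
$$\|p_0\|_T^2\le1,\qquad \|p_0\|_{T_2}^2\le1,\qquad \|p_0\|_\Theta^2\le3 .$$
For $T(\frac34,\eta)$, this uses concavity of $a\mapsto(1+\frac34a)/(1+\eta a)$.

*Step 1: The planted direction is rarely occupied.* Let $u=h/\mu$ and $\theta=2^{-k-2}u$. Consider
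$$\Gamma_\alpha=(1-a_\alpha u)(I+a_\alpha P/2).$$
This tuple satisfies (C2) with equality on $v^\perp$, and with slack at least $u/2$ along $v$. Condition (C2) therefore persists when one eigenvalue along $v$ is multiplied by $e^{\pm\theta}$. By (E3), the tilt
$$H=\mathbb E\Big[T_P\sum_\alpha\big(e^{\theta n_\alpha}+e^{-\theta n_\alpha}\big)\Big]$$
satisfies $\|p_0\|_H^2\le(4k+2)e^{3h}$.

Split averages over $P$ into a *low* part, where $\max_\alpha|n_\alpha|\le\delta r$, and a *high* part. Since $\theta\delta r=4h$, we have $T^{\rm hi}\le e^{-4h}H$.

Set $u_*=100\ln r/r$, so that $e^{Aru_*}=\Lambda$. For a unit vector $e\in\mathbb C^r$ and $0\le u\le u_*$, put $\xi=\Psi(u)(e\otimes p_0)$. By (E1),
$$\|\xi\|_\Theta^2\le3\Lambda^2,\qquad \|\xi\|_T^2\le\Lambda^2,\qquad \|\xi\|^2_{T^{\rm hi}}\le\Lambda^{-96}. \tag{C6}$$

*Step 2: A sharper bound on the growth of $\xi$.* Let $S=T+\Omega/(2\eta)$, so that $T\le S\le T/\eta$. By Lemma A.2, $S$ commutes with $L(-\eta)$, and hence with $\Pi$. Lemma C.4, (C6) and Cauchy–Schwarz give
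$$\begin{aligned}\|\Pi\xi\|_S^2&=\langle\Pi\xi|S^{\rm lo}|\xi\rangle+\langle\Pi\xi|S^{\rm hi}|\xi\rangle\\&\le\eta^{-1}\big(3\Lambda^2e^{A\delta r-cr/2}+\Lambda^{-47}\big)\le\frac1{2Ar}.\end{aligned}$$
In the $S$-norm, $\|L(u)-L(-\eta)\|\le2Ar\sqrt\eta=r/50$. Thus
$$\tfrac d{du}\|\xi\|_S^2\le3.6r\|\xi\|_S^2+1 .$$
At $u=u_*$, this yields
$$\|\xi\|_T^2\le(2/\eta)\,e^{3.6ru_*}. \tag{C7}$$

*Step 3: The remainder in (A2) is small.* For any vectors $\zeta_P$, Cauchy–Schwarz gives
$$\big\|T^{-1/2}\,\mathbb E[T_P\zeta_P]\big\|^2\le\mathbb E\|\zeta_P\|_{T_P}^2 .$$
Apply this to $\mathcal R(\frac12)p_0$. The ratio $T_P(\frac12,u_*)/T_P$ is at most $e^{0.05ru_*}$ on the low part and at most $\Lambda$ on the high part. Summing (C6) and (C7) over a basis of vectors $e$, we get
$$\big\|T^{-1/2}\mathcal R(\tfrac12)p_0\big\|^2\le r\,e^{-4ru_*}\Big(\frac2\eta\,e^{3.7ru_*}+\Lambda^{-94}\Big)\le r^{-28}.$$

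Differentiating $\mathcal R$ in $y$ inserts a factor that commutes with $T_P$ and has norm at most $2Ar$. Also $\|\partial_y\ln T\|\le Ar$. Therefore the element
$$X=\partial_y\big[\mathcal R(y)/T(y,0)\big]_{y=1/2}\in\mathfrak A$$
satisfies $\|Xp_0\|_T^2\le(3Ar)^2r^{-28}\le r^{-25}$. Hence
$$\mathsf m_{p_0}(|X|>\tfrac12)\le4r^{-25}.$$

*Step 4: A small remainder forces $T_2$ to be large.* Work in a joint eigenspace of $\mathfrak A$ with $|X|\le1/2$. Define
$$g(y,u)=(1-u/y)^{r-1}\,\frac{T(y,u)}{T(y,0)},\qquad \varrho(u)=\frac{T_2(\frac12,u)}{T(\frac12,u)^2}.$$
Divide (A2) by $T(y,0)$ and differentiate at $y=1/2$. This gives
$$\Big|\int_0^{u_*}\partial_yg(\tfrac12,u)\,\kappa(u)\,du\Big|=|1-X|\ge\tfrac12. \tag{C8}$$
Since $g(y,0)=1$, Lemma A.3 gives
$$\partial_y\ln g(\tfrac12,u)=\int_0^u\frac{(r-1)\,\varrho(u')}{(\frac12-u')^2}\,du' .$$

By (E1) and (E2), on $[0,u_*]$ we have $g\le\Lambda$, $|\kappa|\le r\Lambda$ and $\varrho(u)\le\Lambda^4\varrho(0)$. The left side of (C8) is thus at most $16(ru_*)^2\Lambda^6\varrho(0)$. Consequently
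$$T_2\ge\Lambda^{-7}\,T^2 .$$

If also $T>\Lambda^8$, then $T\le T_2/\Lambda$. These eigenspaces contribute at most $\|p_0\|_{T_2}^2/\Lambda\le1/\Lambda$ in total. Adding the bound from Step 3 proves the lemma. ∎

### 5. Combining the Bounds

**Theorem C.6.** *With the parameters above, every protocol making at most $N$ calls in a fixed order satisfies*
$$\Pr_{\rm planted}[H_1]\le\Lambda^8\,\Pr_{\rm null}[H_1]+r^{-6}.$$

*Proof.* Take $\psi$ and $\varphi$ from Lemma C.2, and let $p=\varphi/(2\sqrt N)$. Apply (C4) and (E3) with $\Gamma_\alpha=(1\pm a_\alpha h/\mu)I$. This gives
$$\big\|\mathbf 1[|M|\ge\mu/2]\,p\big\|^2\le2e^{-h/4}=2\Lambda^{-25}.$$
The part of (E3) used here holds in every sector. Lemmas C.3 and C.5 now imply
$$\mathsf m_\varphi(\mu/2\le|M|\le2\mu)\le e^{-r}+4N\big(r^{-10}+2\Lambda^{-17}\big)\le r^{-7}.$$

Equation (C3) is an identity between integral kernels on $L^2(U(r)^{2k+1})$. Pair it with $T\,\mathbf 1[|M|>\mu]$. The constant function has $M=0$, so
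$$\mathsf m_\psi(|M|>\mu)=\sum_j\Big[\mathsf m_{V_j\varphi_j}(|M|>\mu)-\mathsf m_{\varphi_j}(|M|>\mu)\Big].$$

Multiplication by $V_j$ preserves the $T$-norm, because the planted links are isometries. Its two orthogonal output components shift $M$ by $+2^{j-1}$ and $-2^{j-1}$. Parts of $\varphi_j$ with different values of $M$ therefore contribute separately, and only those with $\big||M|-\mu\big|\le2^k$ contribute at all. Hence
$$\mathsf m_\psi(|M|>\mu)\le r^{-7}.$$

Applying Lemmas C.3 and C.5 to $\psi$ now gives $\mathsf m_\psi(T>\Lambda^8)\le r^{-6}$. The claim follows from (C5). ∎

*Proof of Theorem 3.* Let $\gamma=8\varepsilon_2\le1$, and define
$$\mathcal N_V=(1-\gamma)\,\mathrm{id}+\gamma\,\mathcal E_V .$$
Then $D(\mathcal N_V)=\gamma D(\mathcal E_V)$. By Lemma C.1 and $k\ge144R$, the null and planted ensembles satisfy $H_0$ and $H_1$ respectively, except with probability $ke^{-r}$.

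Simulate a tester that makes $Q$ queries, and abort if it needs more than $100\gamma Q$ applications of $\mathcal E_V$. This adds at most $1/100$ to its error. A majority vote over $O(\ln\Lambda)$ runs reduces the error to $\Lambda^{-9}$ on every channel satisfying the promise.

The resulting protocol makes $O(k\gamma Q\ln\Lambda)$ calls. Their order can be fixed by making unused calls on an empty mode. It returns $H_1$ with probability at most $2\Lambda^{-9}$ in the null ensemble and at least $1/2$ in the planted ensemble.

By Theorem C.6, it must make more than $N$ calls. Therefore
$$Q=\Omega\Big(\frac{N}{k\gamma\ln\Lambda}\Big)=\Omega\Big(\frac{d^2\,2^{-O(R)}}{\varepsilon_2\log^2d}\Big).$$
Together with the known bound $\Omega(d/\varepsilon_2)$, this proves the theorem. ∎
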